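# Policy-proof consumption: Euler-equation learning and the Ramsey problem with state-contingent returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a government that understands how consumers learn obtain outcomes that rational consumers would deny it? I study liquidity-constrained consumers in a compact economy with finite Markov shocks and no capital. The government sets after-tax wages and each consumer's state-contingent return on savings. A consumer keeps one number per public signal and revises it using her Euler-equation error. If all consumers use the same slowly vanishing gain, then under any policy every long-run distribution of shocks, consumption, labor and savings is also that of a rational expectations equilibrium with commitment and public lotteries. Conversely, under a surplus and patience condition, a government that makes announcements can approximate every such equilibrium distribution. The two economies then have the same long-run Ramsey value. Within a class of continuous regret rules, the first property forces a response that is linear in regret and equally fast for all consumers. The Howitt–Özak algorithm, in contrast, can be exploited: in an example, bounded returns keep consumption at an arbitrarily small fraction of income forever.

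*Key Words:* Adaptive learning, Euler equation, Lucas critique, Ramsey policy, liquidity constraints, convex order

*JEL classification:* D83, D84, E21, E61, H21

## 1 Introduction

Adaptive rules spare agents from solving problems that economists themselves find hard. Since Lucas (1976), however, they have been distrusted as a basis for policy. A government that optimizes against such a rule will find its blind spots, and the resulting advice may say more about the rule than about the economy. Moll (2025) accordingly lists some immunity to the Lucas critique among three requirements for any replacement of rational expectations.

One line of research asks whether agents can learn to solve dynamic problems in a fixed environment (Allen and Carroll, 2001; Evans and McGough, 2018). In Howitt and Özak (2014) and Özak (2013), a consumer adjusts a linear consumption function in response to her regret, measured by her realized Euler-equation error. Özak argues that such consumers escape the Lucas critique, because they adapt when their environment changes. He also argues that the details of the adjustment matter little, provided its direction is right. Neither argument addresses a policy that keeps responding to the learner.

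This paper studies such policies. Call a learning rule *policy-proof* if every long-run outcome that a government can induce against it could also be induced, under commitment, against rational consumers. The economy has finitely many consumers and shocks, compact sets of feasible allocations, and no capital. The government sets after-tax wages and returns, and has no lump-sum taxes. I prove four results.

1. A simple form of Euler-equation learning is policy-proof when consumers share a slowly vanishing gain (Theorem 4.1). With a constant gain $\kappa$, whatever the government achieves in the long run could be achieved against rational consumers with lump-sum taxes of order at most $\sqrt\kappa$ per head.
2. Suppose that a feasible allocation gives everyone more than her after-tax income from labor and endowments, and that consumers are patient enough. Then every rational outcome can be approximated against the learners, using finitely many announcements (Theorem 4.2). For any continuous long-run objective, the value of the policy problem is the same in the two economies.
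3. The details matter. Among continuous rules that move one parameter in the direction of regret, policy-proofness requires a linear response and a common speed (Theorem 5.1). This is shown in economies without shocks in which consumers can be treated separately.
4. The Howitt–Özak algorithm admits a money pump. Deleting one factor from its updating equation removes the pump on bounded paths (Theorem 5.2).

The first result extends to other compact forward-looking economies whose predetermined variables take finitely many values and are observed (Theorem 5.3).

The main results have two further limits. Returns are set after savings are chosen and may differ across consumers. Moreover, an outcome is a long-run distribution of one-period variables, so the theorems compare what policy can achieve in the two economies. They do not say that learners and rational consumers respond alike to a given policy.

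The first result rests on a simple idea. A learner acts on a weighted average of what her savings paid in the past. A government facing rational consumers can make that average a correct forecast, by drawing a past date with the learner's own weights and repeating what it did then. This reorders history without changing how often anything happens. One lottery must serve everybody, which is why the weights must be common.

Phelps (1967), Cho and Matsui (1995) and Sargent (1999) show in natural-rate models how a patient government facing adaptive agents can approach the commitment outcome. Caprioli (2010) and Molnár and Santoro (2014) derive optimal fiscal and monetary policy against particular learning schemes, and find that it manages expectations. I am not aware of an earlier result that identifies the whole set of attainable outcomes in a nonlinear economy with many learners, or determines which regret rules preserve it.

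In repeated games, calibration and no swap regret discipline long-run play (Foster and Vohra, 1997; Deng, Schneider and Sivan, 2019). Learners who are individually safe can nevertheless be manipulated jointly (Collina et al., 2026). The closest analogue of my question is in Kumar, Schneider and Sivan (2024), where a seller facing gradient-ascent bidders cannot beat the optimal auction. Ahunbay (2024) and Cai et al. (2025) use potential functions to show that gradient learners satisfy many regret inequalities at once, and one step of my proof is of that kind. The change of variables I use comes from the Ramsey literature (Kydland and Prescott, 1980; Lucas and Stokey, 1983; Chang, 1998). The reordering uses the theorem of Strassen (1965), in the quantitative form of Gozlan et al. (2017).

Section 2 describes the economy and section 3 the learning rule. Section 4 contains the main theorems, section 5 considers other rules and economies, and section 6 concludes. Proofs not given in the text are in the appendix.

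## 2 The model

Time is discrete. A shock $z_t$ follows a stationary Markov chain on a finite set $Z$, with transition matrix $P$ and marginal distribution $\rho>0$. Public information $\mathcal F_t$ includes current and past shocks and any lotteries run by the government. It contains no further news about shocks, so $\Pr(z_{t+1}=j\mid\mathcal F_t)=P(z_t,j)$. I write $E_t$ for expectations given $\mathcal F_t$.

There are $N$ consumers, who may differ in every respect. I omit the superscript $i$ when possible, and read vector equations coordinate by coordinate. A consumer has utility $E\sum_t\beta^t[u(c_t)-v(\ell_t)]$, with $\beta\in(0,1)$ and labor $\ell_t\in[0,1]$. Her budget and liquidity constraints are

$$c_t+a_t=R_ta_{t-1}+q_t\ell_t+y(z_t),\qquad a_t\ge0. \tag{2.1}$$

Here $a_t$ is savings and $y(z_t)\ge0$ is an untaxed endowment. At date $t$ the government sets her after-tax wage $q_t\ge0$ and her after-tax gross return $R_t\ge0$. It must keep the allocation $x_t=(c_t^i,\ell_t^i)_i$ in a set $X(z_t)$. This set describes technology, public spending and any restrictions on labor taxes.

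**Assumption A.** Each $u$ is continuously differentiable, strictly increasing and strictly concave on $(0,\infty)$. Each $v$ is continuously differentiable and strictly convex on $[0,1]$, with $v'(0)=0$. Each $X(z)$ is a nonempty compact subset of $((0,\infty)\times[0,1))^N$.

An endowment economy is the case $q=\ell=0$. The sets $X(z)$ need not be convex.

Labor supply satisfies $v'(\ell_t)=q_tu'(c_t)$. Define

$$h_t=u'(c_t)a_t,\qquad Y_t=\beta u'(c_t)R_ta_{t-1},\qquad s(z,x)=u'(c)(c-y(z))-v'(\ell)\ell.$$

In units of utility, $h_t$ is the cost of today's savings and $Y_t$ is the discounted payoff of yesterday's. The *surplus* $s$ is the excess of consumption over income from labor and endowments. The budget constraint becomes

$$Y_t=\beta\,[s(z_t,x_t)+h_t]. \tag{2.2}$$

The consumer's regret is her Euler-equation error $e_t=\beta R_{t+1}u'(c_{t+1})-u'(c_t)$. It satisfies

$$a_te_t=Y_{t+1}-h_t. \tag{2.3}$$

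Fix $B>0$ such that $\beta^i(\max s^i+B)\le B$ for all $i$. The state of the economy lies in the compact set

$$\Omega=\{\omega=(z,x,h):\ x\in X(z),\ h\in[0,B]^N,\ s(z,x)+h\ge0\}.$$

Equation (2.2) defines a continuous map $Y:\Omega\to[0,B]^N$. An *outcome* is a probability distribution $\mu$ on $\Omega$ whose shock marginal is $\rho$. It records the joint distribution of shocks, consumption, labor and savings, and hence of wages and asset income. Outcomes are given the weak topology.

A *rational equilibrium* is an adapted process $\omega_t\in\Omega$, together with wages, returns and initial wealth, at which every consumer's plan is optimal. Plans are compared through expected partial sums of utility. Let $\mathcal R$ be the set of outcomes of stationary rational equilibria.

To measure how far an outcome is from $\mathcal R$, let $\|b\|=N^{-1}\sum_i|b^i|$. Let $C(\mu)$ be the set of distributions of a pair $(\omega,\omega')$ such that both marginals are $\mu$ and $z'$ has conditional distribution $P(z,\cdot)$ given $\omega$. Put

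$$D(\mu)=\min_{\gamma\in C(\mu)}E_\gamma\big\|h-E_\gamma[Y(\omega')\mid\omega]\big\|.$$

**Theorem 2.1.** *Suppose assumption A holds.*

*(i) An adapted process in $\Omega$ is part of a rational equilibrium if and only if $h_t=E_tY(\omega_{t+1})$ for all $t$.*

*(ii) $D$ is lower semicontinuous and $\mathcal R=\{\mu:D(\mu)=0\}$. This compact set also contains all limit points of the time-averaged distributions of nonstationary rational equilibria.*

*(iii) Any outcome $\mu$ arises with rational consumers if the government may use lump-sum taxes and transfers $\tau_t^i$ whose size per head, $N^{-1}\sum_iE[\beta^i(u^i)'(c^i_t)|\tau^i_t|]$, is $D(\mu)$.*

Thus $D(\mu)$ is an amount of lump-sum taxation that suffices to produce $\mu$ without fooling anybody. The bound $B$ excludes no rational equilibrium with bounded savings, because iterating the equation in (i) gives $h_t\le\beta\max s/(1-\beta)\le B$.

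## 3 Learning

In each period the government may make an announcement $m_t$ from a finite set $\mathcal M$. Announcements have no intrinsic meaning, and $\mathcal M$ may be a singleton. The public signal is $\sigma_t=(z_t,m_t)\in S=Z\times\mathcal M$.

For each signal, a consumer keeps one number $\theta(\sigma)\in(0,B]$, her *savings target*. At date $t$ she supplies labor optimally given her marginal utility, and divides her resources so that

$$u'(c_t)\,a_t=\theta_{t-1}(\sigma_t). \tag{3.1}$$

With logarithmic utility and no labor, this is the linear consumption function $c=w/(1+\theta)$, where $w$ is cash on hand. After consuming at $t\ge1$ she knows what her last savings paid, and revises the target that produced them:

$$\theta_t(\sigma_{t-1})=\theta_{t-1}(\sigma_{t-1})+\kappa_t\,[Y_t-\theta_{t-1}(\sigma_{t-1})]. \tag{3.2}$$

Her other targets do not change. The initial targets $\theta_{-1}=\theta_0$ are arbitrary, and $a_{-1}>0$. The gains $\kappa_t\in(0,1)$ are deterministic, nonincreasing and common to all consumers.

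By (2.3), the bracket in (3.2) equals $a_{t-1}e_{t-1}$, apart from a term of size at most $B\kappa_{t-1}$ due to the previous revision. The consumer therefore responds to her regret in proportion to what she had at stake. She needs no knowledge of $P$, the technology, the policy or the other consumers.

Since $Y_t\in[0,B]$, targets stay in $(0,B]$ and savings stay positive. Labor supply is nonincreasing in $c$, so $c+\theta/u'(c)-q\ell$ is strictly increasing in $c$. Hence (2.1) and (3.1) have at most one solution. It follows that the government can implement $x\in X(z_t)$ exactly when

$$s(z_t,x)+\theta_{t-1}(\sigma_t)\ge0. \tag{3.3}$$

It does so by setting $q_t=v'(\ell)/u'(c)$ and choosing $R_t$ to satisfy (2.2).

A *policy* is any adapted process $(m_t,x_t)$ with $x_t\in X(z_t)$ that satisfies (3.3). It may use lotteries, the entire history and the consumers' current targets. Let

$$\mu_T=\frac1T\sum_{t=1}^T\operatorname{Law}(\omega_t).$$

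The limit points of $\mu_T$ are the *long-run outcomes* of the policy. For exact asymptotic statements I use gains that vanish slowly, such as $\kappa_t=(t+1)^{-2/3}$.

**Assumption B.** $\sum_t\kappa_t^2<\infty$ and $t\kappa_t\to\infty$.

## 4 Policy-proofness and Attainability

**Theorem 4.1.** *Suppose assumption A holds. For all initial targets, every policy and every $T$,*

$$D(\mu_T)\le\epsilon_T\equiv B\left[\frac{|S|+1}{T\kappa_T}+\frac32\left(\frac{\sum_{t=1}^T\kappa_t^2}{T\kappa_T}\right)^{1/2}\right]. \tag{4.1}$$

*Under assumption B, every long-run outcome belongs to $\mathcal R$. With a constant gain $\kappa$, every long-run outcome satisfies $D(\mu)\le\frac32B\sqrt\kappa$.*

*Proof.* Let $\pi_t$ be the conditional distribution of $\omega_t$ given $\mathcal F_{t-1}$, and let $\bar Y_t=\int Y\,d\pi_t=E_{t-1}Y_t$. The main step is to show that

$$\frac1T\,E\sum_{t=1}^T\big[f_{\sigma_t}(h_t)-f_{\sigma_{t-1}}(\bar Y_t)\big]\le\epsilon_T \tag{4.2}$$

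for all convex functions $f_\sigma:[0,B]^N\to[0,B]$ that are 1-Lipschitz for $\|\cdot\|$.

*Step 1: averaging reduces dispersion.* Define $\bar\theta_t$ by (3.2) with $\bar Y_t$ in place of $Y_t$, starting from $\theta_0$. Let $\Phi_t=\sum_\sigma f_\sigma(\bar\theta_t(\sigma))$, so that $0\le\Phi_t\le|S|B$. Because the gain is common, the vector $\bar\theta_t(\sigma_{t-1})$ is a convex combination of $\bar\theta_{t-1}(\sigma_{t-1})$ and $\bar Y_t$. Convexity gives

$$f_{\sigma_{t-1}}(\bar\theta_{t-1}(\sigma_{t-1}))-f_{\sigma_{t-1}}(\bar Y_t)\le\frac{\Phi_{t-1}-\Phi_t}{\kappa_t}.$$

Since $1/\kappa_t$ is nondecreasing, summation by parts bounds the sum of the right side over $t\le T$ by $|S|B/\kappa_T$.

*Step 2: noise.* Fix a consumer and let $\eta_t=\theta_t-\bar\theta_t$. Then

$$\eta_t(\sigma_{t-1})=(1-\kappa_t)\eta_{t-1}(\sigma_{t-1})+\kappa_t(Y_t-\bar Y_t).$$

The innovation $Y_t-\bar Y_t$ has conditional mean zero and conditional variance at most $B^2/4$. Therefore

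$$E\sum_\sigma\eta_t(\sigma)^2\le E\sum_\sigma\eta_{t-1}(\sigma)^2-\kappa_tE\,\eta_{t-1}(\sigma_{t-1})^2+\kappa_t^2B^2/4.$$

Write $K_T=\sum_{t\le T}\kappa_t^2/(T\kappa_T)$. Summing from $\eta_0=0$ and applying the Cauchy–Schwarz inequality gives

$$\frac1T\sum_{t=1}^TE|\eta_{t-1}(\sigma_{t-1})|\le\frac B2\sqrt{K_T}.$$

*Step 3: timing.* Replacing $f_{\sigma_t}(h_t)$ by $f_{\sigma_{t-1}}(h_{t-1})$ changes the left side of (4.2) by at most $B/T\le B/(T\kappa_T)$. Also $h_0=\theta_0(\sigma_0)$, and $\|h_t-\theta_t(\sigma_t)\|\le B\kappa_t$ for $t\ge1$. These last errors average at most $B\sqrt{K_T}$. Together with steps 1 and 2 and the Lipschitz property, this proves (4.2).

*Step 4: reordering.* For each $z$, let $\mu_z$ be the restriction of $\mu_T$ to states with shock $z$, and let

$$\nu_z=\frac1T\sum_{t=1}^T\Pr(z_{t-1}=z,\ \pi_t\in\cdot\,).$$

This is a measure on the compact set of distributions on $\Omega$ with shock marginal $P(z,\cdot)$. Both $\mu_z$ and $\nu_z$ have mass $\rho(z)$.

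Apply Lemma A.1 of the appendix to each pair $(\mu_z,\nu_z)$, with the maps $\omega\mapsto h$ and $\pi\mapsto\int Y\,d\pi$. Take the functions in (4.2) to depend only on the shock. The resulting joint distribution of $(\omega,\pi)$ satisfies

$$E\Big\|h-E\Big[\int Y\,d\pi\ \Big|\ \omega\Big]\Big\|\le\epsilon_T.$$

Now draw $\omega'$ from $\pi$. Its distribution is $T^{-1}\sum_tE\pi_t=\mu_T$, and its shock has conditional distribution $P(z,\cdot)$ given $\omega$. So the distribution of $(\omega,\omega')$ belongs to $C(\mu_T)$, which proves (4.1). The other claims follow from Theorem 2.1(ii). ■

The number of consumers does not appear in (4.1). Nor does the theorem rely on their errors becoming unpredictable. The proof of Theorem 5.1 constructs a policy that leads two consumers' targets around a square forever, with perfectly predictable regrets. Theorem 4.1 says that, with a common gain, such a scheme produces no outcome outside $\mathcal R$.

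For the converse, the government must be able to build up savings from any initial targets.

**Assumption C.** There are allocations $x_+(z)\in X(z)$ and numbers $s_+^i>0$ such that, for all $i$ and $z$,

$$s^i(z,x_+(z))\ge s^i_+\qquad\text{and}\qquad\min s^i+\frac{\beta^is^i_+}{1-\beta^i}>0.$$

The first inequality says that the government can afford to give everyone a positive surplus. Given the first, the second holds when consumers are patient enough.

A *plan* is a stationary process $(\sigma_t,\hat x_t)$, with $\hat x_t\in X(z_t)$, whose conditional distribution given the past depends only on $\sigma_{t-1}$. Its *promises* are the unique solution, on the signals that occur, of

$$\hat h(\sigma)=\beta E[s(z_t,\hat x_t)+\hat h(\sigma_t)\mid\sigma_{t-1}=\sigma]. \tag{4.3}$$

The plan is *interior* if $s(z_t,\hat x_t)+\hat h(\sigma_t)$ is bounded below by a positive constant. In that case $(z_t,\hat x_t,\hat h(\sigma_t))$ is a rational equilibrium, by Theorem 2.1(i).

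**Theorem 4.2.** *Suppose assumptions A, B and C hold.*

*(i) For every interior plan and all initial targets, there is a policy under which, almost surely, $x_t=\hat x_t$ from some date on and $h_t-\hat h(\sigma_t)\to0$. In particular, $\mu_T$ converges to the outcome of the plan.*

*(ii) As $\mathcal M$ ranges over finite sets, the outcomes of interior plans are dense in $\mathcal R$.*

Theorems 4.1 and 4.2 together give the equivalence of the two policy problems.

**Corollary 4.3.** *Under assumptions A, B and C, the closure of the set of long-run outcomes, over all policies and finite sets $\mathcal M$, is $\mathcal R$. For every continuous $G:\Omega\to\mathbb R$,*

$$\sup_{\mathcal M,\ \text{policy}}\ \limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^TG(\omega_t)=\max_{\mu\in\mathcal R}\int G\,d\mu,$$

*and the same holds with $\liminf$.*

The objective may be welfare, revenue, or a combination that includes a target for debt. If the maximum is attained by an interior plan that depends only on the current shock, as the allocations of Lucas and Stokey (1983) do, then it is attained exactly and without announcements. The learners' savings converge to the rational ones, although they never believe a promise or solve a dynamic program.

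## 5 Extensions and Variations

### 5.1 Some variations

Consumers might weigh losses more than gains, cap their response to large errors, or learn at different speeds. Each of these changes preserves the direction of adjustment. Each destroys policy-proofness.

Consider an economy with one shock value and no announcements. Suppose that $X=\prod_iX^i$, that each $X^i$ is connected, and that $\min s^i\le0<\max s^i$. Write

$$\bar h^i=\frac{\beta^i\max s^i}{1-\beta^i},\qquad r^i(\theta,x')=\beta^i[s^i(x')+\theta]-\theta.$$

The bracket in (3.2) is $r^i(\theta^i_{t-1},x^i_t)$. A *regret rule* replaces (3.2) by

$$\theta^i_t=\theta^i_{t-1}+\kappa_t\,\psi^i(\theta^i_{t-1},x^i_{t-1},x^i_t),$$

where $\psi^i(\theta,x,x')$ is continuous and has the same sign as $r^i(\theta,x')$, vanishing when it does. A profile of such rules is policy-proof if every long-run outcome lies in $\mathcal R$. This is required for all initial targets, all gains satisfying assumption B, and all policies that keep the targets in $(0,B]$.

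**Theorem 5.1.** *In this economy, under assumption A, suppose a profile of regret rules is policy-proof. Then there are positive functions $\lambda^i$ such that*

$$\psi^i(\theta,x,x')=\lambda^i(\theta)\,r^i(\theta,x')$$

*whenever $0<\theta<\bar h^i$, $s^i(x)+\theta>0$ and $s^i(x')+\theta>0$. If $N\ge2$, all the $\lambda^i$ equal the same constant.*

The conditions on $x$ and $x'$ say that returns are positive. On this domain, with two or more consumers, (3.2) is the only policy-proof regret rule, up to a common rescaling of the gain.

### 5.2 The linear consumption function

The algorithm of Özak (2013) has two parameters, so it needs separate treatment. There is one consumer and no labor. Her cash on hand is $w_t=R_ta_{t-1}+y_t$, and she consumes $c_t=\min\{w_t,\alpha^0_{t-1}+\alpha^1_{t-1}w_t\}$. She updates according to

$$\alpha_{t+1}=\Pi_\Lambda\Big(\alpha_t-\kappa_t\,g(c_t)\,e_t\,M\begin{pmatrix}1\\w_t\end{pmatrix}\mathbb I_{a_t>0}\Big), \tag{5.1}$$

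where $M$ is positive definite and $\Pi_\Lambda$ is Euclidean projection on a compact convex set $\Lambda$.

Özak's algorithm has $g=|u''|$. His versions differ in whether past consumption is recomputed with the latest rule, which does not affect part (i) below. The set $\Lambda$ in that part is his parameter set for unit income and a zero interest rate.

**Theorem 5.2.**

*(i) Let $g=|u''|$, $u=\log$, $\beta=0.9$, $y_t=w_0=1$ and $\Lambda=[0,1]^2$. Fix any $M$, and let $\kappa_t=(t+t_0)^{-\zeta}$ with $0<\zeta\le1$. For every small $\varepsilon>0$ and every sufficiently large $t_0$, there are returns $R_t\in[0,7]$ under which a consumer who starts from $\alpha=(9\varepsilon,\varepsilon)$ has $c_t\le51\varepsilon$ for all $t$.*

*(ii) Let $g=1$, $M=I$ and $(0,1)\in\Lambda$. Let $u$ be as in assumption A and let assumption B hold. On every path along which $w_t$ and $R_t$ are bounded, and $c_t$ and $y_t$ are bounded away from zero,*

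$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big[u(c_t)-u(y_t)\big]\ge0.$$

A rational consumer can always consume her income, so she would never accept the path in (i). The example does not concern convergence in a fixed environment. It shows that adapting to regret need not protect a consumer from a policy that adapts to her. By (ii), deleting the factor $u''$ restores this minimal protection, with no probabilistic assumption on income or returns.

### 5.3 Other economies

The proof of Theorem 4.1 uses little of the consumption model. Let $\Omega$ now be any compact metric space of one-period configurations, and let $K$ be a finite set. Suppose that continuous maps on $\Omega$ give:

- the shock $z\in Z$;
- an inherited state $k_-\in K$ and a bequeathed state $k\in K$;
- a vector of forecasts $h\in[0,B]^N$ and the vector $Y\in[0,B]^N$ of variables being forecast.

Call an adapted process *admissible* if its shocks are as in section 2 and $k_-(\omega_{t+1})=k(\omega_t)$.

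**Theorem 5.3.** *Let $\omega_t$ be admissible, and let $\sigma_t$ be an adapted signal in a finite set that reveals $z_t$ and $k(\omega_t)$. Suppose that $h(\omega_t)=\theta_{t-1}(\sigma_t)$, where $\theta$ starts in $[0,B]^N$ for each signal and follows (3.2) with $Y_t=Y(\omega_t)$. Under assumption B, every limit point of $\mu_T$ is the distribution of a stationary admissible process with $h(\omega_t)=E_tY(\omega_{t+1})$.*

This covers capital that comes in indivisible units. It also covers, on a compact domain, nonlinear sticky-price models in which current output, inflation and interest rates are linked only to forecasts of next period's variables. It does not cover continuous predetermined variables. Savings are not such a variable in section 2, because the government resets their payoff in every period.

## 6 Conclusions

Consumers who remember one number per signal can constrain long-run policy as tightly as rational consumers do. In the economy studied here, they do so by weighting each Euler-equation error by the savings at stake and averaging at a common speed. Under a surplus and patience condition, the constraint they impose is also no tighter than the rational one. Adjusting in the right direction is not enough, since nonlinear responses and unequal speeds give the government outcomes that rational consumers would rule out.

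The comparison relies on returns that are state-contingent and, with several consumers, individual. Whether a rule with finite memory is policy-proof when debt is safe, when all consumers earn the same return, or when capital is divisible remains open.

## Appendix

## A Proofs

The following lemma is a form of the duality in Gozlan et al. (2017). I include a proof for completeness.

**Lemma A.1.** *Let $\mu$ and $\nu$ be finite measures of equal mass on compact metric spaces $U$ and $V$. Let $b:U\to[0,B]^N$ and $d:V\to[0,B]^N$ be continuous. Then some coupling $\Gamma$ of $\mu$ and $\nu$, with coordinates $(\xi,\xi')$, satisfies*

$$\int\big\|b(\xi)-E_\Gamma[d(\xi')\mid\xi]\big\|\,d\mu\le\sup_f\Big\{\int f(b)\,d\mu-\int f(d)\,d\nu\Big\},$$

*where $f$ ranges over the convex 1-Lipschitz functions from $[0,B]^N$ to $[0,B]$.*

*Proof.* The left side equals

$$\sup_g\ N^{-1}\int g(\xi)\cdot(b(\xi)-d(\xi'))\,d\Gamma,$$

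where $g:U\to[-1,1]^N$ ranges over continuous functions. The integral is bilinear and separately continuous, and the couplings form a compact convex set. By the minimax theorem (Sion, 1958), the minimum over $\Gamma$ and the supremum over $g$ can be exchanged.

Fix $g$. By Kantorovich duality, the minimum over $\Gamma$ is the supremum of $\int\phi\,d\mu-\int\chi\,d\nu$ over continuous functions with

$$\phi(\xi)-\chi(\xi')\le N^{-1}g(\xi)\cdot(b(\xi)-d(\xi')).$$

Given such a pair, put $f(r)=\sup_\xi\{\phi(\xi)+N^{-1}g(\xi)\cdot(r-b(\xi))\}$. This function is convex and 1-Lipschitz, with $f(b)\ge\phi$ and $f(d)\le\chi$. Since the masses are equal, we may subtract its minimum over the cube. It then takes values in $[0,B]$. ■

**Proof of Theorem 2.1.** Take any adapted process in $\Omega$. Write $Y_t=Y(\omega_t)$ and $\bar Y_t=E_{t-1}Y_t$. For each consumer and $t\ge1$, define

$$Y^*_t=Y_t\min\{1,h_{t-1}/\bar Y_t\}+(h_{t-1}-\bar Y_t)_+,$$

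with the first term equal to zero if $\bar Y_t=0$. Then $0\le Y_t^*\le2B$, and

$$E_{t-1}Y_t^*=h_{t-1},\qquad E_{t-1}|Y_t^*-Y_t|=|h_{t-1}-\bar Y_t|. \tag{A.1}$$

Set

$$a_t=\frac{h_t}{u'(c_t)},\quad q_t=\frac{v'(\ell_t)}{u'(c_t)},\quad R_t=\frac{Y_t^*}{\beta u'(c_t)a_{t-1}},\quad\tau_t=\frac{Y_t^*-Y_t}{\beta u'(c_t)},$$

with $R_t=0$ when $a_{t-1}=0$, in which case $Y_t^*=0$. Let initial asset income be $Y_0/(\beta u'(c_0))$, and let $\tau_0=0$. Then (2.1) holds with $\tau_t$ subtracted from income. Moreover, $E_te_t=0$ when $a_t>0$, and $E_te_t\le0$ when $a_t=0$.

Mark any other feasible plan with tildes. Since $\beta E_t[u'(c_{t+1})R_{t+1}]\le u'(c_t)$ and other income is bounded, $u'(c_t)\tilde a_t$ is integrable by induction. By concavity and the budget constraints, the alternative plan's utility gain at date $t$ is at most

$$u'(c_t)\,[R_t(\tilde a_{t-1}-a_{t-1})-(\tilde a_t-a_t)].$$

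Its expected discounted gain through date $T$ is therefore at most

$$\sum_{t<T}\beta^tE[(\tilde a_t-a_t)E_te_t]+\beta^TEh_T\le\beta^TB.$$

So the original plan is optimal. If $h_{t-1}=\bar Y_t$ for all $t$, the taxes vanish, which proves sufficiency in (i).

For necessity, optimal labor supply gives (2.2). Multiply $a_t$ by $1+\delta$ on an event in $\mathcal F_t$, and absorb the change in $c_t$ and $c_{t+1}$. This is feasible for small $\delta$ of either sign, because $a_t$ and $R_{t+1}a_t$ are bounded and consumption is bounded away from zero. The first-order condition is $h_t=E_tY_{t+1}$.

The set $C(\mu)$ is nonempty: draw $z'$ from $P(z,\cdot)$, and then $\omega'$ from $\mu(\cdot\mid z')$. Its condition on shocks says that $\int g(\omega)(\mathbb I_{z'=j}-P(z,j))\,d\gamma=0$ for all $j$ and all continuous $g$. Hence the pairs $(\mu,\gamma)$ with $\gamma\in C(\mu)$ form a compact set. As in Lemma A.1, the objective defining $D$ is a supremum of continuous functions of $\gamma$. So its minimum is attained and $D$ is lower semicontinuous.

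Apply the construction above to the stationary Markov chain generated by a minimizing $\gamma$. By (A.1), this proves (iii), and shows that $D(\mu)=0$ implies $\mu\in\mathcal R$.

Finally, in any rational equilibrium, the time-averaged distribution of $(\omega_t,\omega_{t+1})$ satisfies the condition on shocks. It also satisfies $\int g(\omega)\cdot(h-Y(\omega'))\,d\gamma=0$ for all continuous $g$. Its limit points inherit both conditions and have equal marginals. Those marginals therefore have $D=0$, which completes (ii). ■

**Proof of Theorem 4.2.** Substituting (2.2) and (3.1) into (3.2) gives

$$\theta_t(\sigma_{t-1})=(1-\kappa_t)\theta_{t-1}(\sigma_{t-1})+\kappa_t\beta\,[s(z_t,x_t)+\theta_{t-1}(\sigma_t)]. \tag{A.2}$$

This is the temporal-difference recursion of Sutton (1988).

I use the following result of Tsitsiklis (1994). Let $F$ be a contraction of $\mathbb R^n$ in the maximum norm. Suppose each coordinate is updated by $\theta^j\leftarrow\theta^j+\kappa^j_t(F^j(\theta)-\theta^j+\text{noise})$, with predictable steps in $[0,1]$. Suppose that the steps of each coordinate have an infinite sum and a uniformly bounded sum of squares. Suppose also that the noise has conditional mean zero and conditional variance at most a constant times $1+|\theta|_\infty^2$. Then $\theta$ converges almost surely to the fixed point of $F$.

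*Part (i).* The government always makes the plan's announcements. Because the signal chain is stationary, it stays in the recurrent class of $\sigma_0$. Condition on that class, and let $|\cdot|_\infty$ be the maximum over its signals and over consumers. Each signal in the class has positive frequency and $T\kappa_T\to\infty$. So the gains applied to each signal have an infinite sum, almost surely.

For $p\in[0,1]$, modify the plan by replacing $\hat x_t$ with $x_+(z_t)$, independently and with probability $p$. Let $h_+$ denote the promises when $p=1$, so that $h_+\ge\beta s_+/(1-\beta)$. By linearity of (4.3), the modified plan has promises $(1-p)\hat h+ph_+\ge0$.

When $x_+$ is used, surplus plus promise is at least $s_+$. Otherwise it equals $(1-p)(s+\hat h)+p(s+h_+)$. By interiority and assumption C, there is an $\varepsilon>0$ that bounds these quantities below for every $p$.

Choose $1=p_0>p_1>\dots>p_n=0$ so that the corresponding promises satisfy $|\hat h_{j+1}-\hat h_j|_\infty\le\varepsilon/4$. The policy proceeds in stages, starting from stage 0.

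- At the start of date $t$, it moves from stage $j<n$ to stage $j+1$ if $|\theta_{t-1}-\hat h_j|_\infty\le\varepsilon/4$.
- It then implements the allocation of the current stage's plan if (3.3) permits.
- If (3.3) does not permit this, it returns to stage 0 and implements $x_+(z_t)$, which is always possible.

Let $\tilde\theta_{j,t}$ solve (A.2) with the allocations of plan $j$ at every date, whether or not they can be implemented. The right side of (4.3) is a contraction, so $\tilde\theta_{j,t}\to\hat h_j$ almost surely by the result above.

During stage $j$, the difference $d=\theta-\tilde\theta_j$ is updated by

$$d(\sigma_{t-1})\leftarrow(1-\kappa_t)d(\sigma_{t-1})+\kappa_t\beta d(\sigma_t).$$

Thus $|d|_\infty$ does not increase. If the stage lasts forever and eventually $|d|_\infty\le L$, then $\limsup|d|_\infty\le L\max_i\beta^i$, because the gains at each signal have an infinite sum. Iterating gives $d\to0$, and hence $\theta_t\to\hat h_j$. In particular, no stage before the last can continue forever.

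After some almost surely finite date, $|\tilde\theta_{j,t}-\hat h_j|_\infty\le\varepsilon/4$ for all $j$. Consider a stage $j\ge1$ entered after that date. At entry, $|d|_\infty\le3\varepsilon/4$. Therefore $|\theta-\hat h_j|_\infty\le\varepsilon$ throughout the stage, and (3.3) never fails in it. So there is at most one further return to stage 0. The policy eventually reaches stage $n$ and stays there, which proves the almost sure claims. Bounded convergence gives the claim about $\mu_T$.

*Part (ii).* Let $\mu\in\mathcal R$, and choose $\gamma\in C(\mu)$ with $h=E_\gamma[Y(\omega')\mid\omega]$. Partition $[0,B]^N$ into finitely many cubes of side at most $\delta$, and use the cubes as announcements. Let $\sigma(\omega)$ consist of $z$ and the cube containing $h$.

Define a plan as follows. Given $\sigma_{t-1}$, draw $\omega'=(z',x',h')$ from $\gamma$ conditional on $\sigma(\omega)=\sigma_{t-1}$. Then set $(\sigma_t,\hat x_t)=(\sigma(\omega'),x')$. The shock $z'$ has the correct conditional distribution, so the government need only draw the other components given the realized shock. In the stationary version of this plan, $\omega'$ has distribution $\mu$.

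Let $\hat h$ be its promises, and let $\tilde h(\sigma)=E_\mu[h\mid\sigma]$. Then

$$\tilde h(\sigma)=\beta E[s(z',x')+h'\mid\sigma],\qquad|h'-\tilde h(\sigma(\omega'))|\le\delta.$$

So $\tilde h$ solves (4.3) up to an error of $\beta\delta$, and $|\hat h-\tilde h|\le\beta\delta/(1-\beta)$. It follows that $|\hat h(\sigma(\omega'))-h'|\le\delta/(1-\beta)$.

Now replace the allocation by $x_+$ with probability $p>0$. When $x'$ is used, surplus plus promise is at least

$$p\Big(\min s+\frac{\beta s_+}{1-\beta}\Big)-\frac\delta{1-\beta},$$

because $s(z',x')+h'\ge0$. When $x_+$ is used, it is at least $s_+-\delta/(1-\beta)$. The modified plan is therefore interior once $\delta$ is small relative to $p$. Its allocation differs from $x'$ with probability at most $p$, and its promise differs from $h'$ by at most $pB+\delta/(1-\beta)$. Its outcome tends to $\mu$ as $p$ and $\delta$ tend to zero. ■

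**Proof of Theorem 5.1.** By Theorem 2.1 and Jensen's inequality, every $\mu\in\mathcal R$ satisfies

$$\int(Y-h)\,d\mu=0,\qquad\int[f(Y)-f(h)]\,d\mu\ge0\quad\text{for convex }f. \tag{A.3}$$

Throughout, take $\kappa_t=(t+t_0)^{-2/3}$ with $t_0$ large. Note that $h_t=\theta_{t-1}$ and $Y_t-h_t=r(\theta_{t-1},x_t)$.

Because $X^i$ is connected, $s^i$ takes every value in $[0,\max s^i]$. At any target in $(0,\bar h^i)$, the government can therefore set $r^i$ to zero, or to any small number of either sign, while keeping the surplus positive. Consumers not mentioned below are held at $r^i=0$, so their targets do not move.

*Step 1: linearity.* Fix a consumer, a target $\theta^*\in(0,\bar h)$, and an allocation $x^0$ with $r(\theta^*,x^0)=0$. A *loop* is a sequence $L=(x_0,\dots,x_n)$ with $x_0=x_n=x^0$ and $s(x_j)+\theta^*>0$ for all $j$. Put

$$\Psi(L)=\sum_{j=1}^n\psi(\theta^*,x_{j-1},x_j),\qquad\Delta(L)=\sum_{j=1}^nr(\theta^*,x_j).$$

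Suppose $\Psi(L)>0>\Psi(L')$. Start at $\theta^*$. Whenever a loop is to begin, run $L$ if $\theta\le\theta^*$ and $L'$ otherwise.

By continuity, both loops can be implemented near $\theta^*$. Each moves the target in the direction of $\theta^*$, by an amount between two fixed positive multiples of the current gain. For large $t_0$ the target thus stays near $\theta^*$. It converges to $\theta^*$, because the gains vanish and have an infinite sum.

Let $n_T$ and $n'_T$ count the two kinds of loop through date $T$. Summation by parts gives

$$\sum_{t\le T}\frac{\theta_t-\theta_{t-1}}{\kappa_t}=O(1/\kappa_T)=o(T).$$

Hence $n_T\Psi(L)+n_T'\Psi(L')=o(T)$. Policy-proofness and (A.3) give $n_T\Delta(L)+n'_T\Delta(L')=o(T)$. Since $n_T+n_T'$ is of order $T$,

$$\Delta(L)/\Psi(L)=\Delta(L')/\Psi(L').$$

There is a loop $(x^0,x,x^0)$ with $\Psi$ and $\Delta$ both positive, and another with both negative. Comparing with these two shows that $\Psi=\lambda\Delta$, for one $\lambda>0$, on every loop with $\Psi\ne0$. Appending the positive loop extends this to loops with $\Psi=0$.

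Apply the identity to $(x^0,x,x',x^0)$ and $(x^0,x,x^0)$, and subtract. Since $\psi(\theta^*,\cdot,x^0)=0$, this gives $\psi(\theta^*,x,x')=\lambda r(\theta^*,x')$. The factor $\lambda$ is continuous in $\theta^*$, because it equals $\psi/r$ when $x=x'$ maximizes $s$.

*Step 2: common speed.* Suppose that $\lambda^1(\theta^{1*})\ne\lambda^2(\theta^{2*})$. For small $d>0$, the square with sides $[\theta^{i*},\theta^{i*}+d]$ lies inside $(0,\bar h^1)\times(0,\bar h^2)$, and the numbers

$$I_i=\int_{\theta^{i*}}^{\theta^{i*}+d}\frac{\mathrm d\theta}{\lambda^i(\theta)},\qquad i=1,2,$$

are different.

Lead the two targets around the boundary of the square. On each side, set $r^i=\pm\varepsilon$ for the moving consumer and zero for the other. Change sides when the moving target passes its corner value. For small $\varepsilon$ all surpluses are positive, so this is a policy and step 1 applies. The overshoots at the corners tend to zero.

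A lap that begins at date $t$ lasts $O(1/\kappa_t)=o(t)$ periods, so the gains within it are $\kappa_t(1+o(1))$. Each step satisfies $r^i=\Delta\theta^i/(\kappa\lambda^i(\theta^i))$. By Riemann sums, the length of the lap is

$$\kappa_t^{-1}\,[2(I_1+I_2)/\varepsilon+o(1)].$$

Take $f(b)=(b^1+b^2)^2$. In each period, $f(Y)-f(h)=2(h^1+h^2)(r^1+r^2)+\varepsilon^2$. Over a lap, the first term sums to

$$\frac2{\kappa_t}\left[\oint(\theta^1+\theta^2)\Big(\frac{\mathrm d\theta^1}{\lambda^1}+\frac{\mathrm d\theta^2}{\lambda^2}\Big)+o(1)\right]=\frac2{\kappa_t}\big[\pm d\,(I_2-I_1)+o(1)\big],$$

where the sign depends on the direction of travel. Choose the direction that makes it negative. The long-run average of $f(Y)-f(h)$ is then

$$\varepsilon^2-\varepsilon\,\frac{d\,|I_1-I_2|}{I_1+I_2}.$$

This is negative for small $\varepsilon$, contradicting (A.3). Hence $\lambda^i(\theta)=\lambda^j(\theta')$ for all $i\ne j$ and all $\theta,\theta'$, so the functions equal one constant. ■

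**Proof of Theorem 5.2.** *Part (i).* Under the rule $\alpha^*=(9\varepsilon,\varepsilon)$, cash on hand of $1$, $6$ and $41$ gives consumption of $10\varepsilon$, $15\varepsilon$ and $50\varepsilon$. The government moves cash on hand from $w$ to $w'$ by setting $R=(w'-1)/a$. As $\varepsilon\to0$, the returns and the scaled regrets have the following limits.

| Transition | $R$ | $\varepsilon^3e/c^2$ |
|---|---|---|
| $1\to1$ | $0$ | $-1/1000$ |
| $1\to6$ | $5$ | $1/500$ |
| $6\to1$ | $0$ | $-1/3375$ |
| $6\to41$ | $20/3$ | $4/16875$ |
| $41\to1$ | $0$ | $-1/125000$ |

Sum $1000\,\varepsilon^3(e/c^2)(1,w-1)$ over each of the loops $1\to1$, $1\to6\to1$ and $1\to6\to41\to1$. To two decimals, the limits are

$$(-1,\ 0),\qquad(1.70,\ -1.48),\qquad(2.23,\ 0.87).$$

Their signs place the origin in the interior of their convex hull. This remains true for small $\varepsilon$, which I now fix. The drifts $b_j=-M\sum(e/c^2)(1,w)'$ of the three loops are images of these vectors under one invertible linear map. So there is a $\delta>0$ such that, for every vector $n$, some loop has $b_j\cdot n\le-\delta|n|$.

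Following the steering idea of Blackwell (1956), the government begins each loop by choosing $j$ in this way for $n=\alpha_t-\alpha^*$. Take a small ball around $\alpha^*$ inside $\Lambda$, and take $t_0$ large. By continuity, a loop run in this ball changes $\alpha$ by $\kappa_t$ times a vector within $\delta/2$ of $b_j$. This is so whether or not past consumption is recomputed with the latest rule. For a constant $C$, the new deviation $n'$ then satisfies

$$|n'|^2\le|n|^2-\kappa_t\delta|n|+C\kappa_t^2.$$

The deviation can increase over a loop only if $|n|\le C\kappa_t/\delta$. Starting from zero, it therefore remains $O(\kappa_0)$ forever, and $\alpha_t$ never leaves the ball. If the ball is small enough, $c_t\le51\varepsilon$ and $R_t\le7$ throughout.

*Part (ii).* The argument is that of Zinkevich (2003), with hand-to-mouth consumption as the comparison rule. Let $\alpha^\circ=(0,1)'$ and $\phi_t=(1,w_t)'\,\mathbb I_{a_t>0}$. Then $a_t=(\alpha^\circ-\alpha_{t-1})\cdot\phi_t$.

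On the given path, $e_t$ and $\phi_t$ are bounded, so $|\alpha_t-\alpha_{t-1}|=O(\kappa_{t-1})$. Projection on $\Lambda$ does not increase the distance to $\alpha^\circ$. Hence, for a constant $C$,

$$|\alpha_{t+1}-\alpha^\circ|^2\le|\alpha_t-\alpha^\circ|^2+2\kappa_ta_te_t+C\kappa_t\kappa_{t-1}.$$

Divide by $2\kappa_t$ and sum by parts. For a constant $C'$, this gives

$$\sum_{t\le T}a_te_t\ge-C'\Big(\frac1{\kappa_T}+\sum_{t\le T}\kappa_{t-1}\Big)=-o(T).$$

By (2.2) and (2.3), the left side equals $\sum_{t\le T}[\beta u'(c_t)(c_t-y_t)-(1-\beta)h_t]+O(1)$. Since $h_t\ge0$ and $u(c_t)-u(y_t)\ge u'(c_t)(c_t-y_t)$, the claim follows. ■

**Proof of Theorem 5.3.** Steps 1–3 in the proof of Theorem 4.1 use only (3.2) and the bounds on $h$ and $Y$. So (4.2) still holds.

For each pair $j=(z,k)$, define $\mu_{T,j}$ and $\nu_{T,j}$ as in step 4, with $j$ in place of $z$. The measure $\nu_{T,j}$ lives on the compact set of distributions that have shock marginal $P(z,\cdot)$ and satisfy $k_-=k$ almost surely. The masses of $\mu_{T,j}$ and $\nu_{T,j}$ differ by at most $1/T$.

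Take a subsequence along which $\mu_T\to\mu$ and all these measures converge. The limits $\mu_j$ and $\nu_j$ have equal masses, and $\sum_j\int\pi\,d\nu_j=\mu$. Since the signal reveals $j$ and $\epsilon_T\to0$, inequality (4.2) gives

$$\int f(h)\,d\mu_j\le\int f\Big(\int Y\,d\pi\Big)\,d\nu_j$$

for each $j$ and each function $f$ in Lemma A.1. That lemma couples $\mu_j$ and $\nu_j$ so that $h=E[\int Y\,d\pi\mid\omega]$.

Draw $\omega'$ from $\pi$. This defines a Markov transition that preserves $\mu$, has the right distribution of shocks, and satisfies $k_-(\omega')=k(\omega)$ and $h(\omega)=E[Y(\omega')\mid\omega]$. Its stationary chain is the required process. ■
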